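# Swept Layered Quantization: Exact Gaussian Noise with No Privacy Penalty in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered randomized quantization lets a server decode a model update plus exactly Gaussian noise from finitely many bits. The noise comes from a seed that the server knows, so it does not protect the client from the server. Earlier exact quantizers that offer such protection pay a penalty in the privacy parameters, and their length bounds diverge as the penalty vanishes. We show that the penalty can be zero. Our **Sw**ept **L**ayered **R**andomized **Q**uantizer (Sw-LRQ) has exactly Gaussian error, and its message and seed together satisfy the entire privacy curve of the uncompressed Gaussian mechanism. In distributed SGD, it leaves the law of the trained models unchanged and adds the best possible client-level guarantee against the server. At per-coordinate signal-to-noise ratio $P$, it uses at most $\frac34\log_2(1+P)+2$ bits per coordinate, up to lower-order terms. We prove that this is optimal within an additive constant per coordinate. In particular, the usual coefficient $\frac12$ cannot be attained without a privacy penalty.

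**Index Terms:** Distributed Learning, Quantization, Differential Privacy, Channel Simulation

## I. Introduction

Clients in a distributed learning system should send short messages, reveal little about their data, and still train an accurate model. Yan, Li, Lan, Wu and Song [1] address these goals together with Gau-LRQ-SGD. Their quantizer has exactly Gaussian error, which serves as the privacy noise. Their main theorem gives the resulting privacy, communication and convergence guarantees.

That privacy guarantee concerns an observer of the aggregated updates. The server also holds the quantizer's seed, and given the seed, each message is a deterministic function of the update. Liu et al. [2] point out this weakness and propose the Poisson private representation (PPR). PPR keeps the error exactly Gaussian and protects against the server, but turns an $(\epsilon,\delta)$ guarantee into $(2\alpha\epsilon,2\delta)$, where $\alpha>1$. This leads to our question: ***Can finitely many bits reproduce both the exact noise and the exact privacy of the Gaussian mechanism, and how many are needed?***

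**Our first contribution is a quantizer with no privacy penalty.** Sw-LRQ uses a random codebook that integrates every relevant Gaussian density exactly. We build it in layers, sweeping the integration error of each layer into the later ones. The resulting algorithm strengthens the privacy part of [1, Theorem 1] to cover the server, at no cost in convergence (Theorem 1).

**Our second contribution is a matching communication bound.** Every exact quantizer without a privacy penalty needs $\frac34\log_2(1+P)-O(1)$ bits per coordinate in high dimension. It also needs a constant number of bits per coordinate, however small $P$ is (Theorem 2).

**Finally, we give a lattice variant** that runs in polynomial time with high probability and uses only $O(\log\log d)$ more bits per coordinate in dimension $d$ (Theorem 3).

## II. Related Work

Quantizers with a prescribed error law build on Wilson [3] and Hegazy and Li [4]. They are applied to private learning in [1], [5], [6], where the decoder is trusted. Rounding the output of the Gaussian mechanism, as in [7], preserves privacy against the decoder but changes the error law. Feldman and Talwar [8] compress local randomizers with small loss, using pseudorandomness and approximate sampling.

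The closest works require both exact noise and privacy against the decoder. Shahmiri, Ling and Li [9] simulate Laplace noise with a mixture of increasingly fine quantizers, multiplying $\epsilon$ by a factor $\ell>1$. PPR [2] applies to general mechanisms, including the Gaussian one. Its factor $2\alpha$ also appears in a recent extension [10]. Theorem 4.8 of [2] brings the factor close to one at a cost in $\delta$, but the length bound then grows like $1/(\alpha-1)$. To our knowledge, no earlier scheme attains zero penalty for the multivariate Gaussian mechanism with finite expected length.

**Table I.** Comparison when the uncompressed mechanism is $(\epsilon,\delta)$-private. Here $C=\frac d2\log_2(1+P)$, and logarithmic terms are omitted.

| Method | Error | Privacy against the server | Bits |
|---|---|---|---|
| Gau-LRQ [1] | Gaussian | $\delta$ does not decay with $\epsilon$ | Eq. (1) |
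| Noise, then rounding [7] | not Gaussian | $(\epsilon,\delta)$ | depends on the grid |
| PPR [2], fixed $\alpha>1$ | Gaussian | $(2\alpha\epsilon,2\delta)$ | $C$ |
| Sw-LRQ | Gaussian | $(\epsilon,\delta)$ | $\frac32C+2d$ |
| Lower bound | Gaussian | entire Gaussian curve | $\max\{C+\frac d{10},\frac32C-5d\}$ |

We borrow several ideas. Choosing a point with probability proportional to the noise density appears in [9]. Sweeping is Poincaré's balayage, and exact integration of harmonic functions by countably many point masses goes back to Wolff [11]. Our lower bound uses complex exponential solutions, as in Calderón [12], and band-limited test functions, as in linear programming bounds for packings [13]. Theorem 3 uses lattice smoothing [14].

## III. Preliminaries

### A. Distributed Local SGD

There are $N$ clients and $K$ rounds. In round $k$, a set $\mathcal B_k$ of $B$ clients is chosen independently of the data. Each chosen client runs $Q$ SGD steps of size $\eta$ from $\theta_k\in\mathbb R^d$. It clips its update to a vector $\tilde\Delta_k^{(i)}$ of Euclidean norm at most $S_2$. The uncompressed algorithm, Gau-SGD, sends $\tilde\Delta_k^{(i)}+\mathcal N(0,\sigma^2I)$, and the server adds the average to $\theta_k$.

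Gau-LRQ-SGD produces the same noise by quantization. For $\sigma=2S_2\sqrt{KB\ln(1/\delta)}/(N\epsilon)$, Theorem 1 of [1] states $(\epsilon,\delta)$ client-level differential privacy (CLDP) for the aggregated updates, a cost of

$$d\log_2\Big(1+\frac{\|\tilde\Delta_k^{(i)}\|_\infty}{\sigma\sqrt{2\ln2}}\Big)\tag{1}$$

bits per message, and the convergence bound

$$\mathcal E\le\mathcal E_{LSGD}+\frac{4dS_2^2K\ln(1/\delta)}{\eta^2QN^2\epsilon^2}.\tag{2}$$

Here $\mathcal E$ is a weighted mean of squared gradient norms, and $\mathcal E_{LSGD}$ is the bound for noiseless local SGD.

Throughout, $|\cdot|$ is the Euclidean norm, implicit constants are universal, and

$$\rho=S_2^2/\sigma^2,\qquad P=\rho/d,\qquad C=\tfrac d2\log_2(1+P).$$

### B. Client-Level DP Against the Server

Two laws are *$(\epsilon,\delta)$-close* if each assigns to every event at most $e^\epsilon$ times the other's probability, plus $\delta$. Two unit-covariance Gaussians whose means are at distance $s$ have the exact privacy curve [15]

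$$\delta_s(\epsilon)=\Phi(s/2-\epsilon/s)-e^\epsilon\Phi(-s/2-\epsilon/s).$$

As in [1], adjacent datasets differ by adding or removing all records of one client. A client without records follows the protocol with update $0$. The *server's view* consists of the schedule, all shared seeds and all messages. The server follows the protocol but may analyze this view in any way.

### C. Exact Gaussian Quantizers

**Definition 1 (Exact Quantizer).** The client and server share a seed $W$, independent of the input. Given $|u|\le S_2$, the client uses $W$ and private randomness to choose a message $M$ from a prefix-free set, which may depend on $W$. The server decodes $Y=y(W,M)$. The quantizer is *exact* if $Y\sim\mathcal N(u,\sigma^2I_d)$ for every $u$. Its *cost* is the supremum over $u$ of the expected length of $M$.

Any coins used by the decoder can be included in $W$. Let $\mathsf V_u$ denote the law of $(W,M)$ on input $u$.

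**Definition 2 (No Privacy Penalty).** An exact quantizer is *penalty-free* if $\mathsf V_u$ and $\mathsf V_0$ are $(\epsilon,\delta_{\sqrt\rho}(\epsilon))$-close for all $|u|\le S_2$ and all $\epsilon\ge0$.

No exact quantizer has a better curve, because $Y$ is a function of $(W,M)$. An encoder $e(u,W)$ without private randomness, such as Gau-LRQ, is far from this curve. The event $M\ne e(0,W)$ is impossible on input $0$. When $|u|=S_2$, its probability is at least the total variation distance $2\Phi(\sqrt\rho/2)-1$ between the two outputs. Hence $\delta$ is at least this large for every $\epsilon$.

## IV. Swept Layered Randomized Quantized Local SGD

We first construct the quantizer and then place it in local SGD. In describing the quantizer, we rescale so that $\sigma=1$.

### A. Swept Layered Randomized Quantizer

Let $D=d+1$, let $\phi$ be the standard Gaussian density on $\mathbb R^D$, and set

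$$\mathcal U=\{0\}\cup\{v\in\mathbb R^D:|v|^2=\rho\}.$$

**Lemma 1 (Exact Codebook).** *There is a random measure $\nu=\sum_m c_m\delta_{y_m}$ on $\mathbb R^D$, with $c_m\ge0$ and with $m$ ranging over a fixed prefix-free set, that has the following properties.*

*(a) For every realization and every $v\in\mathcal U$, $\ \sum_m c_m\phi(y_m-v)=1$.*

*(b) The mean measure $\mathbb E\nu$ is Lebesgue measure.*

*(c) For every realization and every $v\in\mathcal U$,*

$$\sum_m\operatorname{length}(m)\,c_m\phi(y_m-v)\le\tfrac32C+2d+O(\log(2+P)).$$

The restriction to $\mathcal U$ is essential. If (a) held on an open set, uniqueness of Laplace transforms would force $\nu$ to be Lebesgue measure. For $v$ on the sphere, however, all the functions $y\mapsto e^{\langle v,y\rangle}$ solve the same equation $\Delta f=\rho f$. A point mass can therefore be swept into a suitably weighted Gaussian bump without changing any of their integrals.

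Each layer replaces part of the remaining continuous measure by finitely many atoms. Sweeping turns the error into a uniformly small density, which the remainder absorbs. Appendix A gives the proof.

**Definition 3 (Sw-LRQ).** The seed is the list of atoms and weights of $\nu$.

1. *Lift.* Put $\bar u=(u,\sqrt{\rho-|u|^2})$ for $u\ne0$, and $\bar0=0$.
2. *Encode.* Using private randomness, send $m$ with probability $c_m\phi(y_m-\bar u)$.
3. *Decode.* Output the first $d$ coordinates of $y_m$.

**Lemma 2 (Noise and Likelihood Ratio).** *On input $u$, we have $y_M\sim\mathcal N(\bar u,I_D)$. For any two inputs,*

$$\frac{d\mathsf V_u}{d\mathsf V_{u'}}=\frac{\phi(y_M-\bar u)}{\phi(y_M-\bar u')}.\tag{3}$$

*Proof.* The encoder is well defined by Lemma 1(a). By Lemma 1(b),

$$\Pr(y_M\in E)=\mathbb E\int_E\phi(y-\bar u)\,\nu(dy)=\int_E\phi(y-\bar u)\,dy.$$

In the likelihood ratio, the law of the seed and the weight $c_M$ cancel. ∎

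### B. Sw-LRQ-SGD

**Algorithm 1 (Sw-LRQ-SGD).** For $k=0,\dots,K-1$:

1. Each client $i\in\mathcal B_k$ computes and clips its update, obtaining $\tilde\Delta_k^{(i)}$.
2. It encodes $\tilde\Delta_k^{(i)}/\sigma$ with Sw-LRQ, using a fresh seed and fresh private randomness.
3. The server decodes $Y_k^{(i)}$ and sets $\theta_{k+1}=\theta_k+\frac\sigma B\sum_{i\in\mathcal B_k}Y_k^{(i)}$.

**Theorem 1 (Performance of Sw-LRQ-SGD).** *For all $d\ge1$ and $S_2,\sigma>0$, Algorithm 1 has the following properties.*

**Privacy:** *For a client scheduled in $T$ rounds, the server's entire view satisfies $(\epsilon',\delta_{\sqrt{T\rho}}(\epsilon'))$-CLDP for every $\epsilon'\ge0$. If the client's records are replaced arbitrarily, the same holds with $2\sqrt{T\rho}$ in place of $\sqrt{T\rho}$. In particular, Sw-LRQ is penalty-free.*

**Communication:** *The expected number of uploaded bits is at most*

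$$KB\Big[\tfrac34d\log_2(1+P)+2d+O(\log(2+P))\Big].$$

**Convergence:** *The sequence $(\theta_0,\dots,\theta_K)$ has exactly the same law as under Gau-SGD and Gau-LRQ-SGD.*

The proof is in Appendix B. We comment on the three parts.

- **Privacy.** The curve is that of uncompressed Gau-SGD. No exact quantizer can improve it, since the decoded values already attain it when every update has norm $S_2$. It continues to hold if all other clients share their information with the server.

- **Communication.** When $\rho\le d$, each message costs at most $2.75d+O(1)$ bits for every update. The worst case of (1) is $d\log_2(1+\sqrt{\rho/(2\ln2)})$. Our bound is smaller for $50\le\rho\le d$ and large $d$. For updates spread evenly over the coordinates, (1) is smaller.

- **Convergence.** Protecting against the server adds no noise or bias. Bound (2) and the CLDP guarantee for the aggregated updates depend only on the law of the models. They therefore hold for Algorithm 1 whenever they hold for Gau-LRQ-SGD. Our proofs use neither of them.

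## V. Communication Lower Bound

Without the privacy requirement, about $C$ bits suffice for exact Gaussian noise [2]. The additional cost in Theorem 1 is necessary.

**Theorem 2 (Cost of Penalty-Free Quantization).** *Let $L^*$ be the infimum of the cost over all penalty-free exact quantizers. For all $d\ge1$ and $\rho>0$,*

$$\max\Big\{C+\frac d{10},\ \frac32C-5d\Big\}-O(\log(2+P))\ \le\ L^*\ \le\ \frac32C+2d+O(\log(2+P)).$$

The proof is in Appendix C.

- **Large noise.** For fixed $\rho$, the capacity $C$ stays bounded as $d$ grows. Nevertheless, $L^*=\Theta(d)$.

- **Small noise.** For large $d$ and $P$, the optimal cost is $\frac32$ times the capacity to first order. Of the $\frac34\log_2P$ bits per coordinate, $\frac12\log_2P$ carry information about the update. The other $\frac14\log_2P$ carry private randomness that the client is forced to use.

## VI. Discussion

### A. A Fast Encoder

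The codebook of Lemma 1 is unstructured, and its layers are exponentially large. We can instead place nearly all the probability on an initial layer that is a dithered lattice.

**Theorem 3 (Lattice Variant).** *Let $e^{-d}\le\beta\le1/10$. There is an exact quantizer satisfying Lemma 2, and hence the privacy and convergence parts of Theorem 1, whose cost is at most*

$$\tfrac32C+\tfrac d2\log_2\ln(d/\beta)+O(d+\log(2+P)).$$

*On every input, with probability $1-O(\beta)$, the encoder and decoder read only $d+1$ uniform variables from the seed and use $\operatorname{poly}(d,\rho)$ operations.*

Operations include real arithmetic, rounding, exponentials and uniform sampling. We do not bound the running time on the exceptional event. The proof is in Appendix D.

### B. Scope of the Guarantees

We assume ideal shared randomness and count expected message length. The server sees each client's noise separately, so its privacy parameter is larger than that of an observer of the average. The same is true for Gau-SGD.

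The lifted coordinate reveals a noisy function of the update's norm. This does not change the worst-case client-level curve. It could matter under a finer adjacency relation, which we do not treat. The lower bound uses the add/remove adjacency of [1].

## VII. Conclusion

The Gaussian mechanism can be compressed to finite expected length while keeping both its output law and its client-level privacy curve against the decoder. This extends the privacy guarantee of Gau-LRQ-SGD to the server without affecting training. In high dimension, the optimal rate is $\frac34\log_2(1+P)+O(1)$ bits per coordinate. The exact additive constant remains open.

## Appendix

We take $\sigma=1$ and write $\mu=\sqrt\rho$ and $\phi_v=\phi(\cdot-v)$. Let $G_s$ be the density of $\mathcal N(0,sI)$. Densities are identified with their measures. The centered ball $\mathbb B(r)\subset\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. For $Z\sim\mathcal N(0,I_D)$, Gaussian concentration gives

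$$\Pr\big(|v+Z|>\sqrt{|v|^2+D}+t\big)\le e^{-t^2/2}.\tag{4}$$

### A. Proof of Lemma 1

**Step 1: the sweeping operator.** Put $x=\frac12(1+\rho/D)^{-1/2}\le\frac12$ and

$$\psi(r)=(1+x)^{D/2}\exp\Big(\frac{xr^2}2-\frac{x\rho}{2(1+x)}\Big),\qquad \mathcal K(y,z)=\psi(|y|)\,G_x\big(z-(1+x)y\big).$$

For a nonnegative measure $\lambda$, define $\mathcal K\lambda(z)=\int\mathcal K(y,z)\,\lambda(dy)$. Convolving two Gaussians gives

$$\int\phi_v(z)\,G_x(z-(1+x)y)\,dz=G_{1+x}((1+x)y-v)=\phi_v(y)\,(1+x)^{-D/2}e^{-\frac{x|y|^2}2+\frac{x|v|^2}{2(1+x)}}.$$

Therefore

$$\int\phi_v\,\mathcal K\lambda=\exp\Big(\frac{x(|v|^2-\rho)}{2(1+x)}\Big)\int\phi_v\,d\lambda.\tag{5}$$

The factor equals $1$ on the sphere $|v|^2=\rho$.

**Step 2: one layer.** For $r\ge\sqrt{\rho+D}$, define

$$n_*=n_*(r)=\Big(\frac{er^2}{xD}\Big)^{D/2}\exp\Big(xr^2-\frac{x\rho}{1+x}\Big).$$

**Lemma 3.** *Let $0<\tau\le\frac12$. Suppose that $0\le q\le1$ vanishes outside $\mathbb B(r)$ and that $\int\phi q\ge\tau$. For a universal constant $c_0$, there is a random nonnegative measure $\nu'$ with at most $n=\lceil c_0Dn_*\tau^{-4}\ln(n_*/\tau)\rceil$ atoms such that:*

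*(i) $\int\phi\,d\nu'=\int\phi q$ always;*

*(ii) $\sup_z|\mathcal K\nu'(z)-\mathcal Kq(z)|\le\tau$ always;*

*(iii) $\mathbb E\nu'$ has a density $\bar q\le2q$.*

*Proof.* Let $s=\tau/5$, let $V$ be the volume of $\mathbb B(r)$, and put

$$A=\psi(r)(1+x)^{-D},\qquad K_*=\psi(r)(2\pi x)^{-D/2}.$$

Then $\mathcal Kq\le A$, and $\mathcal K(y,z)\le K_*$ for $|y|\le r$. The definitions also give

$$A\ge(1+x)^{-D/2}e^{xD/2}\ge1,\qquad K_*\ge A\max\phi,\qquad VAK_*\le n_*,\qquad r/\sqrt x\le n_*.$$

Draw $X_1,\dots,X_n$ independently and uniformly from $\mathbb B(r)$. The measure $\lambda=\frac Vn\sum_iq(X_i)\delta_{X_i}$ has mean $q$.

For fixed $z$, $\mathcal K\lambda(z)$ is an average of independent variables in $[0,n_*]$. Their second moments are at most $VK_*A\le n_*$. Bernstein's inequality gives

$$\Pr\big(|\mathcal K\lambda(z)-\mathcal Kq(z)|>s\big)\le2e^{-ns^2/(3n_*)}.$$

Both $\mathcal K\lambda$ and $\mathcal Kq$ are mixtures of translates of $G_x$, with centers in $\mathbb B(2r)$ and total weight at most $V\psi(r)$. They are thus $(n_*/\sqrt x)$-Lipschitz. They also lie in $[0,s]$ outside the ball of radius

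$$2r+\sqrt{2x\ln(n_*/s)}\le4\sqrt x\,n_*/s.$$

This ball has a net of mesh $s\sqrt x/(2n_*)$ with at most $(24n_*^2/s^2)^D$ points. For large $c_0$, a union bound gives $\sup|\mathcal K\lambda-\mathcal Kq|\le2s$ with probability at least $0.9$.

Next, $\int\phi\,d\lambda$ has variance at most $V\max\phi/n\le n_*/(A^2n)$. By Chebyshev's inequality, it lies within $s^2/A$ of $\int\phi q$ with probability at least $0.9$.

Let $E$ be the intersection of these two events, and put $c=\int\phi q\,/\int\phi\,d\lambda$ on $E$. Since $\int\phi q\ge5s$, we have $|c-1|\le s/A\le0.1$. Let $\nu'$ have the law of $c\lambda$ conditioned on $E$.

Property (i) holds by the choice of $c$. For (ii),

$$|c\mathcal K\lambda-\mathcal Kq|\le2cs+|c-1|A\le5s.$$

For (iii), symmetry of the $X_i$ gives

$$\bar q(y)=q(y)\,\frac{\mathbb E[c\mathbf 1_E\mid X_1=y]}{\Pr(E)}\le\frac{1.1}{0.8}\,q(y).\qquad∎$$

These explicit formulas are measurable in any parameter on which $q$ depends measurably. We may therefore apply the lemma conditionally.

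**Step 3: all layers.** Start with $\nu_0=0$, $f_0\equiv1$ and $\beta_0=1$. Put $\beta_j=4^{-j}\beta_0$. We construct layers $\nu_j$ and remainders $f_j$ satisfying:

- **(I1)** $\sum_{i\le j}\int\phi_v\,d\nu_i+\int\phi_vf_j=1$ for all $v\in\mathcal U$.
- **(I2)** $\mathbb E\big[\sum_{i\le j}\nu_i+f_j\big]$ is Lebesgue measure.
- **(I3)** $\beta_j\le f_j\le2-\beta_j$ everywhere.

Given the earlier layers, set

$$r_j=\sqrt{\rho+D}+2\sqrt j,\qquad q=\tfrac14f_{j-1}\mathbf 1_{\mathbb B(r_j)},\qquad\tau=\beta_j/2.$$

By (4) and (I3), $q\le1$ and $\int\phi q\ge\tau$. Draw $\nu_j$ from Lemma 3, let $\bar q$ be its conditional mean, and define

$$f_j=f_{j-1}-\bar q+\mathcal K\bar q-\mathcal K\nu_j.\tag{6}$$

For $v$ on the sphere, (5) gives $\int\phi_v(f_j-f_{j-1})=-\int\phi_v\,d\nu_j$. For $v=0$, property (i) gives $\int\phi\bar q=\int\phi\,d\nu_j$. The two swept terms then cancel by (5), and the same identity follows. This proves (I1).

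The conditional mean of $\nu_j+f_j$ is $f_{j-1}$, which proves (I2).

Averaging (ii) gives $|\mathcal K\bar q-\mathcal Kq|\le\tau$, so $|\mathcal K\bar q-\mathcal K\nu_j|\le\beta_j$. Also $0\le\bar q\le f_{j-1}/2$. Hence

$$f_{j-1}/2-\beta_j\le f_j\le f_{j-1}+\beta_j,$$

which proves (I3).

It remains to show that the remainder vanishes. Fix $v\in\mathcal U$ and put $R_j=\int\phi_vf_j$. By (i), (ii) and (5), followed by (4) and (I3),

$$\int\phi_v\,d\nu_j\ge\int\phi_vq-\tau\ge\tfrac14R_{j-1}-\tfrac12e^{-2j}-\tau.$$

Thus $R_j\le\frac34R_{j-1}+4^{-j}$. Since $R_0\le1$,

$$R_j\le\tfrac32(3/4)^j.\tag{7}$$

Let $\nu=\sum_j\nu_j$. Part (a) follows from (I1) and (7). By (I2) and monotone convergence, $\mathbb E\nu$ is at most Lebesgue measure. Both measures integrate the strictly positive function $\phi$ to $1$, so they are equal. This proves (b).

**Step 4: counting bits.** Write $r_j^2=\rho+D+e_j$. Then $xe_j\le2\sqrt{jD}+2j$. We also have $x+x^2\rho/D=x+\frac14-x^2\le\frac12$. Consequently,

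$$xr_j^2-\frac{x\rho}{1+x}\le\frac D2+xe_j,\qquad \frac D2\ln\frac{er_j^2}{xD}\le\frac D2\ln(2e)+\frac{3D}4\ln\Big(1+\frac\rho D\Big)+xe_j.$$

Since $\log_2e+\frac12<1.95$, the bound $n_j$ on the number of atoms in layer $j$ satisfies

$$\log_2n_j\le\tfrac34D\log_2(1+P)+1.95D+O\big(\sqrt{jD}+j+\log(2+P)+\log(1/\beta_0)\big).\tag{8}$$

Label an atom by $j$ in unary, followed by $\lceil\log_2n_j\rceil$ bits. By (7), the selected layer has bounded mean for every realization. Substitute $D=d+1$ and $\beta_0=1$, and absorb the $O(\sqrt d)$ term into $0.05d+O(1)$. This proves (c). ∎

### B. Proof of Theorem 1

By Lemma 2, conditionally on the past and the current updates, the decoded updates carry independent $\mathcal N(0,\sigma^2I)$ errors. Induction on the round proves the convergence statement. Lemma 1(c) gives the communication bound.

For privacy, fix two datasets that differ at one client. Condition on the schedule, the other clients' seeds and coins, and this client's SGD coins under both datasets. In its $t$-th participation, the client's two lifted inputs $v_t,v_t'$ are then functions of its earlier seeds and messages. Their difference $g_t=v_t-v_t'$ has norm at most $s$. Here $s=\sqrt\rho$ for addition or removal, and $s=2\sqrt\rho$ for replacement.

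Under the second dataset, $Z_t=y_{M_t}-v_t'$ is standard Gaussian given the past. By (3), the likelihood ratio of the views is

$$\Lambda=\exp\sum_{t=1}^T\big(\langle g_t,Z_t\rangle-|g_t|^2/2\big).$$

Let $b_t^2=s^2-|g_t|^2$, and take fresh independent standard Gaussians $N_t$. Define

$$\tilde\Lambda=\Lambda\exp\sum_t(b_tN_t-b_t^2/2).$$

Its conditional mean given the view is $\Lambda$. Given the past, $\langle g_t,Z_t\rangle+b_tN_t\sim\mathcal N(0,s^2)$. Hence $\ln\tilde\Lambda\sim\mathcal N(-Ts^2/2,\,Ts^2)$, and Jensen's inequality gives

$$\mathbb E(\Lambda-e^{\epsilon'})_+\le\mathbb E(\tilde\Lambda-e^{\epsilon'})_+=\delta_{s\sqrt T}(\epsilon').$$

This is one of the two required inequalities. Exchanging the datasets gives the other. Both survive averaging over the conditioned seeds and coins. ∎

### C. Proof of Theorem 2

The upper bound follows from Lemma 1 and Theorem 1. For $d=1$, the lower bound is absorbed by the logarithmic term, so assume $d\ge2$. Entropies below are in nats.

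Fix a penalty-free exact quantizer. Let the input $U$ be uniform on the sphere of radius $\mu$ in $\mathbb R^d$. Since $W$ is independent of $U$,

$$(\ln2)\,\mathbb E\operatorname{length}(M)\ge H(M\mid W)\ge I(U;Y)+H(M\mid W,U).\tag{9}$$

**Step 1: the information term.** Write $X\sim\mathcal N(0,PI_d)$ as $RU/\mu$, where $R=|X|$ is independent of $U$. Let $Z$ be an independent standard Gaussian. Then

$$C\ln2=I(R;X+Z)+I(U;X+Z\mid R).$$

The Gaussian Poincaré inequality gives $\operatorname{Var}R\le P$. The first term is therefore at most $I(R;X+Z\mid U)\le\frac12\ln(1+P)$.

For the second term, we use $I(U;cU+Z)\le I(U;U+Z)+d(\ln c)_+$. This follows from data processing when $c\le1$, and from $h(cU+Z)\le h(cU+cZ)$ when $c\ge1$. Moreover, $d\,\mathbb E(\ln(R/\mu))_+\le\frac d2\mathbb E|R^2/\rho-1|\le\sqrt d$. Hence

$$I(U;Y)\ge C\ln2-\tfrac12\ln(1+P)-\sqrt d.\tag{10}$$

**Step 2: zero penalty forces an exact identity.** Fix $|u|=\mu$. Since $\delta_\mu(\epsilon)\to0$, the density $\Lambda=d\mathsf V_u/d\mathsf V_0$ exists. Under $\mathsf V_0$, exactness gives

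$$\mathbb E[\Lambda\mid Y]=\Lambda_G:=e^{\langle u,Y\rangle-\rho/2}.$$

The two privacy inequalities say that $\mathbb E\min(\Lambda,t)\ge\mathbb E\min(\Lambda_G,t)$ for $t=e^\epsilon$ and $t=e^{-\epsilon}$, respectively. Since $\sqrt a=\frac14\int_0^\infty\min(a,t)\,t^{-3/2}dt$, we obtain $\mathbb E\sqrt\Lambda\ge\mathbb E\sqrt{\Lambda_G}$. The equality case of conditional Jensen then forces $\Lambda=\Lambda_G$.

For a seed $w$, let $y_m=y(w,m)$, and let $p_m$ be the probability of $m$ on input $0$. The seed has the same law under both inputs, so

$$\Psi_w(u):=\sum_mp_me^{\langle u,y_m\rangle}=e^{\rho/2}\quad\text{for almost every }w.$$

All exponential moments of $|Y|$ are finite, so $\Psi_w$ is entire for almost every $w$. Apply the identity to a countable dense subset of the sphere. By continuity, for almost every $w$ it holds on the whole sphere.

Now fix an input $u=\mu e$ with $|e|=1$. For any unit vector $e'\perp e$, the function $\vartheta\mapsto\Psi_w(\mu e\cos\vartheta+\mu e'\sin\vartheta)$ is constant for real $\vartheta$. It is therefore constant for imaginary $\vartheta$ as well.

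Put $n=d-1$ and write $y_m=(s_m,z_m)$, with $s_m=\langle y_m,e\rangle$ and $z_m\in e^\perp\cong\mathbb R^n$. Let $\pi_m=p_me^{\mu s_m-\rho/2}$ be the probability of $m$ on input $u$. We have shown that, for almost every $w$,

$$\sum_m\pi_m\,e^{a(\xi)s_m+i\langle\xi,z_m\rangle}=1\quad\text{for all }\xi\in\mathbb R^n,\qquad a(\xi)=\sqrt{\rho+|\xi|^2}-\mu.\tag{11}$$

On input $u$, exactness gives $s_M\sim\mathcal N(\mu,1)$ and $z_M\sim\mathcal N(0,I_n)$. We bound $H_u=\mathbb E[-\ln\pi_M]$ in two ways.

**Step 3: a bound linear in $d$.** Let $j(r)$ be the characteristic function of one coordinate of a uniform unit vector in $\mathbb R^n$. Put $\alpha=n/2-1$. We use these standard facts about Bessel functions [16]:

$$j(r)=\Gamma(\alpha+1)(2/r)^\alpha J_\alpha(r)=\prod_{k\ge1}\Big(1-\frac{r^2}{\zeta_k^2}\Big),\qquad \zeta_k>\alpha,\qquad\sum_k\zeta_k^{-2}=\frac1{2n},\qquad|J_\alpha|\le1.$$

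For $0\le r\le\alpha$, they give $0<j(r)\le e^{-r^2/(2n)}$. For $r\ge\alpha$, they give $|j(r)|\le\Gamma(\alpha+1)(2/\alpha)^\alpha$. By Stirling's formula, the last quantity is at most $e^{-n/7}$ for large $n$, since $(1-\ln2)/2>1/7$. Thus

$$-e^{-n/7}\le j(r)\le e^{-r^2/(2n)}+e^{-n/7}.$$

Take $|\xi|^2=n/7$ and write $a=a(\xi)$. Multiply (11) by $e^{-i\langle\xi,z_m\rangle}$ for a fixed $m$, and average over the direction of $\xi$. Separating the term with index $m$ gives

$$\pi_me^{as_m}\le e^{-|z_m|^2/14}+e^{-n/7}(1+A_w),\qquad A_w=\sum_{m'}\pi_{m'}e^{as_{m'}}.$$

Here $\mathbb EA_W=e^{a\mu+a^2/2}=e^{n/14}$. Factor out $e^{-n/14}$, take logarithms, and use $\ln(e^p+q)\le|p|+q$ for $q\ge0$. For large $n$, this yields

$$H_u\ge a\mu+\frac n{14}-\frac{\mathbb E\big|n-|z_M|^2\big|}{14}-2\ge\frac d{14}-O(\sqrt d).\tag{12}$$

For bounded $n$, the final bound follows from $H_u\ge0$.

**Step 4: the coefficient $\frac14$.** Assume $P\ge1$ and put $\omega=P^{1/4}$. The probability density proportional to $(\sin(t/4)/t)^4$ has variance $12$, and its characteristic function is supported in $[-1,1]$. Rescaling and taking products gives a density $g$ on $\mathbb R^n$ with variance $12/\sqrt P$ per coordinate. Its characteristic function $\hat g$ is supported in $[-\omega,\omega]^n$. On this cube,

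$$|\xi|^2\le n\omega^2\le\mu\sqrt d\le\rho.$$

For real $t$, let $g_t$ be the function with Fourier transform $\hat g(\xi)e^{ta(\xi)}$. Put $b=2\sqrt d$ and $t_m=s_m-\mu-b$. Multiply (11) by $\hat g\,e^{-(\mu+b)a}$ and invert the transform. The series converges absolutely and uniformly on the cube, so

$$\sum_m\pi_m\,g_{t_m}(z-z_m)=g_{-(\mu+b)}(z).\tag{13}$$

We need three properties of $g_t$.

*First, for $t\le0$, $g_t$ is a probability density.* Let $\tau$ be the first time a Brownian motion with drift $\mu$ reaches level $|t|$. Then $\mathbb Ee^{-|\xi|^2\tau/2}=e^{ta(\xi)}$ and $\mathbb E\tau=|t|/\mu$. Thus $g_t$ is the convolution of $g$ with the law of $\sqrt\tau Z$, for an independent standard Gaussian $Z$. If $-2b\le t\le0$, its second moment is at most $16n/\sqrt P$.

*Second, for $t>0$, $\|g_t\|_1\le e^{t\sqrt d}$.* Consider the integrable functions whose Fourier transforms are supported in the cube. Bernstein's inequality [17, Ch. 11] states that $\|\partial_if\|_1\le\omega\|f\|_1$ for these functions. The multiplier $|\xi|^2/\rho$ therefore has operator norm at most $n\omega^2/\rho\le1$ on this space. Now

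$$a(\xi)=\mu\sum_{k\ge1}\binom{1/2}k\Big(\frac{|\xi|^2}\rho\Big)^k,\qquad\sum_{k\ge1}\Big|\binom{1/2}k\Big|=1.$$

So the multiplier $a$ has norm at most $n\omega^2/\mu\le\sqrt d$. Exponentiating proves the claim.

*Third, $g_{-(\mu+b)}\le1$.* On the cube, $\mu a(\xi)\ge|\xi|^2/3$. Fourier inversion bounds the function by $(2\pi)^{-n}(3\pi)^{n/2}\le1$.

For $r\ge0$, let $\mathcal S$ be the set of messages with $\pi_m\ge e^{-r}$ and $-2b\le t_m\le0$. It has at most $e^r$ elements. Around each corresponding $z_m$, take the ball of squared radius $32n/\sqrt P$. By Markov's inequality, this ball carries at least half the mass of $g_{t_m}(\cdot-z_m)$. The union of the balls has volume at most $e^{r-\ell}$, where

$$\ell=\frac n4\ln P-\frac n2\ln(64\pi e).$$

Integrate (13) over this union. The three properties give

$$\frac12\sum_{m\in\mathcal S}\pi_m\le e^{r-\ell}+\sum_{m:\,t_m>0}\pi_me^{t_m\sqrt d}.$$

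Since $t_M\sim\mathcal N(-2\sqrt d,1)$, the last sum has mean at most $e^{-3d/2}$. Also $\Pr(t_M\notin[-2b,0])\le2e^{-2d}$. Therefore

$$\Pr(-\ln\pi_M\le r)\le2e^{r-\ell}+4e^{-d}.$$

If $\ell>0$, integrating over $0\le r\le\ell$ gives $H_u\ge(1-4e^{-d})\ell-2$. If $\ell\le0$, we use $H_u\ge0$. Now $de^{-d}$ is bounded, $\frac12\log_2(64\pi e)<4.55$, and $\frac d4\log_2P\ge\frac C2-\frac d4$. In both cases,

$$H_u/\ln2\ge\tfrac12C-4.8d-O(\log(2+P)).\tag{14}$$

For $P<1$, the right side is negative, so (14) holds as well.

**Step 5: conclusion.** Bounds (12) and (14) hold for every $u$ on the sphere, so they bound $H(M\mid W,U)$. Insert each of them, together with (10), into (9). Since $1/(14\ln2)>1/10$ and $4.8<5$, the $O(\sqrt d)$ terms are absorbed up to an additive constant. ∎

### D. Proof of Theorem 3

We replace the empty initial layer of Appendix A by a lattice layer.

**The lattice.** Choose a prime $p\in[D,2D]$, and put $k=\lceil D/\log_2(2D)\rceil$. Let $\mathcal C\subset\mathbb F_p^D$ be a Reed–Solomon code of dimension $k$. Its dual has minimum distance greater than $k$. For a large universal constant $c_1$, define

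$$\ell=\ln(D/\beta),\qquad L=c_1\ell,\qquad h^2=\frac{\pi^2x}{3L},\qquad\mathcal L=h(\mathbb Z^D+\mathcal C/p).$$

The dual lattice consists of the points $z/h$ with $z\in\mathbb Z^D$ and $z\bmod p\in\mathcal C^\perp$. Every nonzero such $z$ has $|z|^2\ge k$.

Sum any spherical Gaussian density of variance at least $x/3$ over a translate of $\mathcal L$, giving each point weight $h^Dp^{-k}$. By Poisson summation, the result differs from $1$ by at most

$$\sum_{z\in\mathbb Z^D,\ |z|^2\ge k}e^{-2L|z|^2}\le e^{-Lk}(1+3e^{-L})^D\le2e^{-Lk}=:\chi.$$

**The initial layer.** Put $r=\sqrt{\rho+D}+5\sqrt D$ and $q=(1-\beta)\mathbf 1_{\mathbb B(r)}*G_x$. We have $\psi(r)=e^{O(D)}$ and $xr\le3\sqrt D$. If $|y|=r+s$ with $s\ge0$, then $q(y)\le e^{-s^2/(2x)}$, and so

$$q(y)\psi(|y|)\le\psi(r)e^{3s\sqrt D-3s^2/4}\le\psi(r)e^{3D}.$$

Hence $\sup\mathcal Kq\le e^{O(D)}$. Choose $c_1$ so large that $\chi\max\{1,\sup\mathcal Kq\}\le\beta/20$.

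Let $W_0$ be uniform on $[0,h)^D$, and define

$$\lambda=h^Dp^{-k}\sum_{y\in\mathcal L+W_0}q(y)\delta_y,\qquad c=\frac{\int\phi q}{\int\phi\,d\lambda},\qquad\nu_0=c\lambda.$$

Then $\mathbb E\lambda=q$. As functions of $y$, both $q(y)\phi(y)$ and $q(y)\mathcal K(y,z)$ are nonnegative mixtures of spherical Gaussians. Their variances are $x/(1+x)$ and $x/(2+2x)$, respectively, and both are at least $x/3$. It follows that $|c-1|\le2\chi$ and $|\mathcal K\nu_0-\mathcal Kq|\le\beta/5$.

Put $\bar q=\mathbb E\nu_0\le(1+2\chi)q$ and

$$f_0=1-\bar q+\mathcal K\bar q-\mathcal K\nu_0,\qquad\beta_0=\beta/2.$$

These estimates give (I3). The argument following (6) gives (I1) and (I2). Step 3 of Appendix A now supplies the remaining layers. Lemma 1(a), Lemma 1(b) and Lemma 2 follow as before.

**Length.** One bit indicates whether the initial layer is used. An atom in that layer is specified by a codeword, costing $O(D)$ bits, and by $D$ integers.

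Encode the integers with a signed Golomb code of parameter $b=\lceil\sqrt{1+P}/h\rceil$. An integer $z$ costs $\log_2b+O(1+|z|/b)$ bits. Since $\mathbb E|y_M|^2\le\rho+D$, the terms $|z|/b$ have total mean $O(D)$. Moreover,

$$\log_2b\le\tfrac34\log_2(1+P)+\tfrac12\log_2\ell+O(1).$$

The later layers obey (7) and (8), with $\log(1/\beta_0)=O(d)$. Averaging over the layers gives the stated cost.

**Sampling.** On lifted input $v$, make the following attempt.

1. Choose a uniform codeword $\mathbf c\in\mathcal C$.
2. For each coordinate $i$, list the points $y_i\in h(\mathbb Z+\mathbf c_i/p)+W_{0,i}$ with $|y_i-v_i|\le\sqrt{2\ell}$. Choose $y_i$ with probability $(1-\beta/D)\,h\,(2\pi)^{-1/2}e^{-(y_i-v_i)^2/2}$, and abandon the attempt with the remaining probability.
3. If $|y|\le r-3\sqrt D$, send $y$ with probability $1-3\beta$. In all other cases, abandon the attempt.

The probabilities in step 2 sum to at most one, by one-dimensional Poisson summation. For the points allowed in step 3, (4) gives $q(y)\ge(1-\beta)^2$, so $cq(y)\ge1-3\beta$. The attempt therefore sends each atom with at most its required probability $\nu_0(\{y\})\phi_v(y)$. If the attempt is abandoned, sample from the remaining probability over all layers. This gives exactly the required message law.

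Averaged over $W_0$, step 2 produces the density $(1-\beta/D)^D\phi_v$ on its window. Gaussian tail bounds and (4) show that the attempt succeeds with probability $1-O(\beta)$. The attempt and its decoding use only $W_0$ from the seed and take $\operatorname{poly}(d,\rho)$ operations. ∎
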